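# Continuous Piecewise Affine Functions in Fixed Dimension $m\ge3$ Solve Parametric Linear Programs with One Auxiliary Variable and, in the Worst Case, $\Theta(\sigma^{m-1})$ Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— A continuous piecewise affine function with $n$ components is known to be a linear image of the solution to a parametric linear program with $2n$, and even $n+1$, variables. We determine how many constraints a program with $n+1$ variables needs. Let the function have $m\ge3$ parameters, and let $\sigma$ be the total number of facets and ridges of its regions. For fixed $m$ and $n$, we prove that $O(\sigma^{m-1})$ constraints always suffice, where the known constructions give $O(\sigma^m)$. We also exhibit functions, with at most three facets per region, that require $n+1$ variables and, with that many variables, $\Omega(\sigma^{m-1})$ constraints. Two worked examples illustrate the bounds.**

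## I. Introduction

A parametric linear program (PLP) with *variables* $z\in\mathbb R^{\hat n}$, *parameters* $p\in\mathbb R^m$ and $N$ *constraints* has the form

$$\hat f(p)\in\arg\min_z\ c^\top z\quad\text{s.t.}\quad Az\le b+Bp. \tag{1}$$

Its value function is convex and piecewise affine (PWA), and its minimizer, when unique, is continuous and PWA [1], [2].

The inverse problem starts from a continuous PWA function $f:\Omega\to\mathbb R^n$. Here $\Omega\subseteq\mathbb R^m$ is a closed convex polyhedron, possibly unbounded. It is the union of full-dimensional closed convex polyhedra $\Omega_1,\dots,\Omega_q$ with disjoint interiors, called *regions*, and $f$ agrees with an affine map $f_i$ on $\Omega_i$. The regions need not meet facet to facet. We measure the partition by three numbers:

- $s$, the number of facets, summed over all regions;
- $\sigma$, the number of facets and ridges (faces of dimension $m-2$), summed over all regions;
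- $h$, the number of distinct hyperplanes spanned by the facets.

Thus $h\le s\le\sigma$. We exclude the trivial case $s=0$.

Following work on general convex programs [3], Hempel, Goulart and Lygeros [4] proved that $f$ is always a linear image of the unique solution to a PLP with at most $2n$ variables. Their tool is the decomposition of a PWA function into a difference of convex ones [5], and the result has been applied to hybrid control [6]. Nguyen et al. [7] reduced the number of variables to $n+1$ by means of *convex liftings*, that is, convex PWA functions whose regions refine the given partition.

These constructions obtain convexity by extending facets to whole hyperplanes. The resulting arrangement can have order $h^m$ cells, which gives a worst-case bound of $O(\sigma^m)$ constraints for fixed $m$ and $n$. For differences of convex functions, the same idea gives the bound of $q^{2m+1}$ pieces in [8]. The problem of finding decompositions with few pieces is posed and studied in [9].

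In this paper we lower the exponent from $m$ to $m-1$ for every $m\ge3$, and we show that no PLP with $n+1$ variables can do better in general. The exponent is familiar from the binary space partitions of Paterson and Yao [10], whose random insertion order and "free cuts" we borrow. Their theorem does not give ours, because a partition obtained by recursive cutting need not be the partition of any convex function; see [11] for the distinction. We overcome this by keeping the lower-dimensional parts of each cut as nodes of the tree. We show that such a tree yields a convex lifting whose size is a weighted count of its leaves, and we bound that count without any general position assumption.

*Notation:* The $k$th component of $f$ is $f^{[k]}$. Logarithms are binary, and $C_m$ denotes a constant that depends only on $m$ and may change between occurrences. The *faces* of a hyperplane arrangement are relatively open, and its *cells* are the faces of full dimension. A convex function has *size* at most $R$ if it is the maximum of at most $R$ affine functions. It has a *kink* at $p$ if two distinct ones among them attain the maximum at $p$, or equivalently if it is not differentiable at $p$.

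## II. Inverse Linear Programming with Few Constraints

*Definition 1 (Generating PLP):* The PLP (1) *generates* $f$ if it has a unique minimizer $\hat f(p)$ for every $p\in\Omega$, and there is a matrix $T$ with $f=T\hat f$ on $\Omega$.

Our main result is the following.

*Theorem 1 (Optimal order of the number of constraints):* Let $m\ge3$ and $n\ge1$.

(i) Every continuous PWA function $f:\Omega\to\mathbb R^n$ is generated by a PLP with $n+1$ variables and

$$N\le C_m\,(n+1)\,h^{m-2}\min\{\sigma,\ s\log 2h\}\le C_m\,(n+1)\,\sigma^{m-1}$$

constraints.

(ii) For every integer $r\ge2$ there is a continuous PWA function $f:\mathbb R^m\to\mathbb R^n$ with $q=7(m-2)r+n+1$ regions, each with at most three facets, such that every generating PLP has at least $n+1$ variables. Every generating PLP with exactly $n+1$ variables has

$$N\ge(m-2)\,r\,(r+1)^{m-2}.$$

In (ii) we have $\sigma\le6q$. Hence, for fixed $m\ge3$ and $n$, the worst-case number of constraints with $n+1$ variables is $\Theta(\sigma^{m-1})$. It is $\Theta(q^{m-1})$ when the number of facets per region is bounded by a constant of at least three. In terms of $s$ alone, it is $\Theta(s^2)$ for $m=3$, where Euler's formula gives $\sigma=O(s)$. For $m\ge4$ it lies between constant multiples of $s^{m-1}$ and $s^{m-1}\log s$.

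The proof is given in Section II-E, after the lemmas on which it rests.

### A. Inverse PLP from a Convex Lifting

The first step is a form of the lifting principle of [7]. We include a proof because our domains may be unbounded.

*Lemma 2 (Inverse PLP from a lifting):* Suppose that a convex function $\phi$ of size at most $R$ has a kink at every point of every facet of every region. Then $f$ is generated by a PLP with $n+1$ variables and at most $(n+1)R$ constraints.

*Proof:* Write $\phi=\max_\nu\phi_\nu$ and put $P_\nu=\{p\in\Omega:\phi_\nu(p)=\phi(p)\}$. Keep only the indices for which $P_\nu$ is full-dimensional; these sets still cover $\Omega$. The interior of $P_\nu$ contains no kink, so it avoids the boundaries of all regions. Thus $P_\nu$ lies in a single region $\Omega_{i(\nu)}$.

By Hoffman's error bound [12], the distance from $p\in\Omega$ to $P_\nu$ is at most a constant times $\phi(p)-\phi_\nu(p)$. The map $f-f_{i(\nu)}$ is Lipschitz on $\Omega$ and vanishes on $P_\nu$. So there is $\varepsilon>0$ with

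$$\varepsilon\,\|f(p)-f_{i(\nu)}(p)\|_\infty\le\phi(p)-\phi_\nu(p)\qquad\text{for all }p\in\Omega\text{ and all }\nu.$$

It follows that $\max_\nu\big(\phi_\nu+\varepsilon f^{[k]}_{i(\nu)}\big)=\phi+\varepsilon f^{[k]}$ on $\Omega$. Therefore the PLP

$$\begin{aligned}\min_z\quad&z_0+z_1+\dots+z_n\\ \text{s.t.}\quad&z_0\ge\phi_\nu(p)&&\forall\nu\\ &z_k\ge\phi_\nu(p)+\varepsilon f^{[k]}_{i(\nu)}(p)&&\forall\nu,\ k=1,\dots,n\end{aligned}\tag{2}$$

has the unique minimizer $z_0=\phi(p)$, $z_k=\phi(p)+\varepsilon f^{[k]}(p)$. Finally, $f^{[k]}(p)=(z_k-z_0)/\varepsilon$. ∎

### B. Convex Liftings from Partition Trees

A hyperplane *crosses* a set if the set has points strictly on both sides of it. A relatively open convex set that is not crossed lies either in the hyperplane or in one of its open sides.

A *partition tree* is a finite tree with root $\mathbb R^m$. Each internal node $V$ is *cut* by a hyperplane $\{a=0\}$ that crosses it, and has the three children $V\cap\{a>0\}$, $V\cap\{a<0\}$ and $V\cap\{a=0\}$. We call the last one the *middle child*. All nodes are relatively open convex sets, and the leaves partition $\mathbb R^m$.

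The next lemma imitates a tree, to any accuracy, by a single maximum with one term per leaf. Combining heights at successively smaller scales is a standard device for regular subdivisions [13].

*Lemma 3 (Imitating a tree):* Let a partition tree, a nonempty compact set $K$, and an open set $U_L\supseteq L$ for each leaf $L$ be given. Then there are affine functions $\ell_L$, indexed by some of the leaves that meet $K$, such that for all $p\in K$,

$$\ell_L(p)=\max_{L'}\ell_{L'}(p)\quad\Longrightarrow\quad p\in U_L. \tag{3}$$

*Proof:* For any finite family of affine functions, the set of points at which (3) fails is a finite union of closed sets. Hence (3) holds on an open set.

We prove the claim for every node $V$ and nonempty compact $K\subseteq V$, using only leaves below $V$, by induction from the leaves. If $V$ is a leaf, take $\ell_V=0$.

Let $V$ be cut by $\{a=0\}$. If $K^0=K\cap\{a=0\}$ is nonempty, take a family for $K^0$ from the middle child, and choose $\eta>0$ so that it satisfies (3) on $K\cap\{|a|\le3\eta\}$. If $K^0$ is empty, choose $\eta>0$ so that $K\cap\{|a|\le3\eta\}$ is empty. Next, for each of the sets $K^\pm=K\cap\{\pm a\ge\eta\}$ that is nonempty, take a family from the corresponding child.

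Scale each family by a positive factor so that its members have absolute value less than $\eta/2$ on $K$. Add $\pm a-2\eta$ to the members of the family for $K^\pm$, and take the union of the families.

At any $p\in K$, the overall maximum exceeds

$$\max\{0,\ |a(p)|-2\eta\}-\eta/2.$$

A maximizer from the family for $K^\pm$ therefore forces $\pm a(p)>\eta$. A maximizer from the family for $K^0$ forces $|a(p)|<3\eta$. In each case the maximizer is also maximal in its own family, at a point where that family satisfies (3). ∎

A *wall* is a closed convex polyhedron $W\subset\mathbb R^m$ of dimension $m-1$. We write $H_W$ for its hyperplane, $W^\circ$ for its relative interior and $\partial W$ for its relative boundary.

Fix a finite family of walls. For a leaf $L$, let $\mathcal H(L)$ be the set of hyperplanes of the walls that meet $L$, and let $\chi(L)$ be the number of cells in the arrangement $\mathcal H(L)$. The *weight* of the tree is the sum of $\chi(L)$ over the leaves that meet at least one wall.

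*Lemma 4 (Lifting from a tree):* Let $K$ be a nonempty compact subset of the union of the walls, and suppose that some partition tree has weight $R$. Then some convex function of size at most $R$ has a kink at every point of $K$.

*Proof:* Apply Lemma 3, with $U_L$ the complement of the union of the walls that miss $L$. Writing $H=\{a_H=0\}$, put

$$\phi=\max_L\Big(\ell_L+\varepsilon\sum_{H\in\mathcal H(L)}|a_H|\Big).$$

The term indexed by $L$ has size at most $\chi(L)$, so $\phi$ has size at most $R$.

On the compact set $K\setminus U_L$, the function $\ell_L$ is strictly below $\max_{L'}\ell_{L'}$. For small $\varepsilon>0$, the term indexed by $L$ is therefore not maximal anywhere on that set.

Now let $p\in K$ lie on a wall $W$, and let the term indexed by $L$ be maximal at $p$. Then $p\in U_L$, so $W$ meets $L$ and $H_W\in\mathcal H(L)$. This term has a kink at $p$, and hence so does $\phi$. ∎

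### C. A Partition Tree of Small Weight

A family of walls is *non-crossing* if $W^\circ\cap W'^\circ\ne\emptyset$ implies $H_W=H_{W'}$. The facets of the regions are non-crossing, since otherwise two regions would share an interior point.

We use two published zone theorems. Consider an arrangement of at most $r\ge1$ hyperplanes in $\mathbb R^e$, where $e\ge2$ is fixed. Sum, over the cells that meet a set $S$, the number of faces in the closure of the cell.

- If $S$ is a hyperplane, this sum is $O(r^{e-1})$ [14].
- If $S$ is the boundary of a convex set, it is $O(r^{e-1}\log2r)$ [15].

Suppose that the walls span $h$ hyperplanes, and let $\mathcal R$ be a subset of these. They induce an arrangement inside $H_W\cong\mathbb R^{m-1}$. Let $Z_W(\mathcal R)$ be the number of pairs $(G,C)$ in which $C$ is a cell of this arrangement whose closure meets $\partial W$, and $G$ is a face in the closure of $C$, possibly $C$ itself. If $W$ has $\rho_W$ facets, put

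$$\omega_W=\min\{1+\rho_W,\ \log2h\}.$$

For small $\delta>0$, every cell whose closure meets $\partial W$ meets the boundary of one of the two polyhedra obtained by shifting all facet inequalities of $W$ by $+\delta$ or by $-\delta$. Each of these boundaries lies in $\rho_W$ hyperplanes of $H_W$. The zone theorems thus give

$$Z_W(\mathcal R)\le C_m\,\omega_W\,r^{m-2}\qquad\text{whenever }|\mathcal R|\le r,\ 1\le r\le h. \tag{4}$$

*Lemma 5 (Small partition tree):* Let $m\ge3$. Every non-crossing family of walls that spans $h$ hyperplanes admits a partition tree of weight at most $C_m\,h^{m-2}\sum_W\omega_W$.

*Proof:* List the hyperplanes in uniformly random order as $H_1,\dots,H_h$, and let $\mathcal A_r$ be the arrangement of the first $r$. Call a node *covered* if it is contained in $W^\circ$ for some wall $W$. We grow the tree in two phases.

*Phase 1* consists of the stages $r=0,1,\dots,h$, each with two parts:

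(a) If $r\ge1$, cut by $H_r$ every uncovered leaf that it crosses.

(b) While there are a leaf $L$ and a wall $W$ such that $H_W$ crosses $L$ and $L\cap H_W\subseteq W^\circ$, cut $L$ by $H_W$. We call this a *free cut*.

*Phase 2:* While some leaf $L$ meets a wall $W$ whose hyperplane crosses $L$, cut $L$ by $H_W$.

The process ends, because each hyperplane is used at most once on a branch.

*Step 1: An invariant of Phase 1.* Consider a free cut of $L$ along $W'$, and any wall $W$. The set $L\cap W^\circ$ passes entirely into one child. Indeed, if $H_W=H_{W'}$, it lies in the middle child. Otherwise it avoids $L\cap H_{W'}\subseteq W'^\circ$ by the non-crossing property, and being convex it lies on one side.

Part (a) splits each uncovered leaf according to the sign of $H_r$, and all ancestors of an uncovered leaf are uncovered. By induction on $r$ we obtain the following.

(I) After stage $r$, each uncovered leaf $L$ lies in a face $G$ of $\mathcal A_r$. For every wall $W$, the set $L\cap W^\circ$ is either empty or equal to $G\cap W^\circ$.

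*Step 2: Leaves that meet the interior of a wall.* Fix $W$, and let $X_W$ be the number of leaves that meet $W^\circ$ at the end of Phase 1. This count starts at one and is unchanged by free cuts. In part (a) of stage $r$, it grows by two for each uncovered leaf $L$ such that $H_r$ crosses $L\cap W^\circ$.

Such a leaf meets $\partial W$. Otherwise the convex set $L\cap H_W$ would lie in $W^\circ$, and then either $L$ would be covered or a free cut would have been available in stage $r-1$.

Let $G\supseteq L$ be the face of $\mathcal A_{r-1}$ given by (I). Then $G\cap H_W$ meets $\partial W$ and is crossed by $H_r$. Different leaves give different faces, because $L\cap W^\circ=G\cap W^\circ\neq\emptyset$.

The set $G^0=G\cap H_W\cap H_r$ is a face of the arrangement induced in $H_W$ by $H_1,\dots,H_r$, and it determines $G$. It has two further properties.

- It occurs in a pair counted by $Z_W(\{H_1,\dots,H_r\})$. Indeed, one of the three parts into which $H_r$ splits $G\cap H_W$ meets $\partial W$, and $G^0$ lies in the closure of that part.
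- The hyperplane $H_r$ is *essential* for it. By this we mean that the affine hull of $G^0$, which is the intersection of $H_W$ with those of $H_1,\dots,H_r$ that contain $G^0$, grows when $H_r$ is omitted.

A face has at most $m-1$ essential hyperplanes, since they all belong to every minimal subfamily that defines its affine hull in $H_W$. Given the set $\{H_1,\dots,H_r\}$, the hyperplane $H_r$ is uniformly distributed in it. This is the backwards analysis of [16]. By (4), the expected increase in stage $r$ is at most $C_m\omega_Wr^{m-2}/r$. Since $m\ge3$,

$$\mathbb E\,X_W\le1+C_m\omega_W\sum_{r=1}^hr^{m-3}\le C_m\,\omega_W\,h^{m-2}. \tag{5}$$

*Step 3: Leaves that meet the boundary of a wall.* Consider the final tree, and put $Y=\sum_WZ_W(\{H_1,\dots,H_h\})$. Whenever a leaf $L$ meets $\partial W$, choose a point $p_{L,W}\in L\cap\partial W$. Let $e(L,W)\ge1$ be the number of cells of the arrangement induced by $\mathcal A_h$ in $H_W$ whose closures contain $p_{L,W}$.

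Leaves are disjoint unions of faces of $\mathcal A_h$. For fixed $W$, the points $p_{L,W}$ therefore lie in different faces, and so

$$\sum_{(L,W):\,L\cap\partial W\ne\emptyset}e(L,W)\le Y. \tag{6}$$

In particular, at most $Y$ final leaves meet the boundary of a wall.

*Step 4: The cuts of Phase 2.* By (I) with $r=h$, only covered leaves are cut in Phase 2. Suppose that $L\subseteq W'^\circ$ is cut because of the wall $W$. Then $H_W\ne H_{W'}$, so the nonempty set $L\cap W$ lies in $\partial W$. The middle child thus contains a final leaf that meets $\partial W$.

The dimension drops at each middle child, so a branch contains at most $m$ middle children. Hence Phase 2 makes at most $mY$ cuts and creates at most $3mY$ nodes.

A final leaf that meets a wall either meets some $\partial W$, or was created in Phase 2, or is counted by some $X_W$. The number of such leaves is therefore at most

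$$\Lambda=\sum_WX_W+(3m+1)Y.$$

*Step 5: The weight.* Let $L$ be a final leaf that meets a wall. By the stopping rule of Phase 2, every hyperplane in $\mathcal H(L)$ contains $L$. If $W$ meets $L$ but $\partial W$ does not, then $L\subseteq W^\circ$. All such walls have the same hyperplane, which produces two cells.

Insert the other hyperplanes $H_W\in\mathcal H(L)$ one at a time, choosing for each a wall $W$ with $L\cap\partial W\neq\emptyset$. The number of new cells equals the number of cells into which the earlier hyperplanes divide $H_W$. The earlier hyperplanes all pass through $p_{L,W}$. Each of these cells therefore contains a cell of the full induced arrangement that has $p_{L,W}$ in its closure, and there are at most $e(L,W)$ of them. Hence

$$\chi(L)\le2+\sum_{W:\,L\cap\partial W\ne\emptyset}e(L,W).$$

By (6), the weight is at most $2\Lambda+Y$. By (4) and (5), its expectation is at most $C_mh^{m-2}\sum_W\omega_W$, and some order achieves this bound. ∎

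### D. Functions That Require Many Constraints

Write $p=(x,u,v)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$. Fix $r\ge2$ and put $J=(m-2)r$. Let $a_1,\dots,a_J$ list the functions $x\mapsto x^{[k]}-i$, for $1\le k\le m-2$ and $1\le i\le r$. Define

$$\mu_j=\max\{0,\ v-|u-3jv|\},\qquad g=\sum_{j=1}^J\max\big\{-\mu_j,\ \min\{a_j,\mu_j\}\big\}, \tag{7}$$

and set

$$f^{[1]}=g,\qquad f^{[l]}=\max\{0,\,-v-l\}\quad(l=2,\dots,n). \tag{8}$$

The $j$th summand of $g$ vanishes outside the wedge $|u-3jv|\le v$. These wedges meet only in the flat $u=v=0$, on which $g=0$.

Split the $j$th wedge at $u=3jv$, and split each half at $a_j=\pm\mu_j$. This gives six regions per wedge. The rest of $\{v\ge0\}$ consists of $J+1$ wedges, and $\{v\le0\}$ splits into $n$ regions by the hyperplanes $v=-l$. So $f$ has $7J+n+1$ regions, each with at most three facets.

*Lemma 6 (Lower bound):* Every PLP that generates (8) has at least $n+1$ variables. If it has exactly $n+1$, then it has at least $J(r+1)^{m-2}$ constraints.

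*Proof:* Suppose that a PLP with $\hat n\le n+1$ variables generates $f$.

*Step 1: Reduction to two variables.* The components of $f$ are linearly independent, so $T$ has rank $n$. On the open box

$$O=(0,r+1)^{m-2}\times(-1,1)^2,$$

only the first component of $f$ is nonzero. For $p\in O$ we may therefore restrict the PLP to the subspace

$$Z=\{z:(Tz)^{[l]}=0\text{ for }l\ge2\}$$

without changing its unique minimizer. This subspace has dimension $\hat n-n+1\le2$, and $y=(Tz)^{[1]}$ is a nonzero linear form on it.

Suppose that the cost on $Z$ were $\lambda y$. If $\lambda\ne0$, then $\lambda g$ would be a value function, hence convex on $O$. If $\lambda=0$, every feasible set would be a single point, so $g$ would have a convex graph and be affine. But $g$ is neither convex nor concave on $O$.

Thus $\hat n=n+1$, and $y$ and the cost $t$ are coordinates on $Z$. The restricted PLP reads

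$$\min_{y,t}\ t\quad\text{s.t.}\quad\beta_\nu t\ge\alpha_\nu y+b_\nu(p),$$

with $b_\nu$ affine. We discard the constraints with $\alpha_\nu=\beta_\nu=0$. The minimizer is $(g(p),V(p))$, where the value function $V$ is convex, PWA and continuous on $O$. Put $\theta(x)=V(x,0,0)$.

Call a constraint *active at $p$* if it is tight at the minimizer for $p$. By continuity and convexity we have the following.

(A) For $p$ near $p^*\in O$, the point $(g(p),V(p))$ is the unique minimizer of the program that retains only the constraints active at $p^*$.

*Step 2: If $(x^*,0,0)\in O$ and $a_j(x^*)=0$ for some $j$, then $\theta$ is not affine near $x^*$.* Suppose that $\theta$ agrees with an affine function $\tilde\theta$ near $x^*$. For a constraint active at $(x^*,0,0)$, the slack $\beta_\nu\tilde\theta(x)-b_\nu(x,0,0)$ is affine, nonnegative near $x^*$, and zero at $x^*$. It therefore vanishes identically.

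After the substitution $t'=t-\tilde\theta(x)$, none of these constraints depends on $x$. By (A), $g$ is independent of $x$ near $(x^*,0,0)$. This is false, because $g(x,3jv,v)=a_j(x)$ whenever $|a_j(x)|\le v$.

*Step 3: Disjoint sets of constraints.* The hyperplanes $a_j=0$ divide $(0,r+1)^{m-2}$ into $(r+1)^{m-2}$ open cubes. In each cube choose a point $x^0$ near which $\theta$ is affine. Let $I(x^0)$ be the set of constraints with $\beta_\nu\ne0$ that are active at $(x^0,0,0)$.

Every $\nu\in I(x^0)$ has $\beta_\nu>0$. Otherwise the convex function $\theta$ would lie below an affine function and touch it at an interior point. It would then be affine, contrary to Step 2.

So $\theta\ge b_\nu(\cdot,0,0)/\beta_\nu$, with equality on a neighborhood of $x^0$. If $\nu$ belonged to the sets of two different cubes, equality would hold on the convex hull of two such neighborhoods. That hull contains a neighborhood of a point with some $a_j=0$, again contrary to Step 2. The sets $I(x^0)$ are therefore pairwise disjoint.

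*Step 4: Each $I(x^0)$ has at least $J$ elements.* Fix $v>0$ so small that:

- $(3J+1)v<1$, and $v<|a_j(x^0)|$ for all $j$;
- every constraint active at a point $(x^0,u,v)$ with $3v\le u\le3Jv$ is active at $(x^0,0,0)$.

The function $u\mapsto g(x^0,u,v)$ equals $\sum_j\pm\mu_j$. In the interval $(3v,3Jv)$ it has $2J-2$ breakpoints of the form $u^*=(3j\pm1)v$, and it vanishes at each of them.

We claim that every constraint active at such a breakpoint belongs to $I(x^0)$. Consider a constraint $0\ge\alpha y+b(p)$, with $\alpha\ne0$, that is active at $(x^0,0,0)$. Then $b(x,0,0)\le0$, with equality at $x^0$, so $b$ does not depend on $x$. At $u=3v$ and at $u=3Jv$, the function $g$ equals $v$ when all coordinates of $x$ are $r+\frac12$, and $-v$ when they are all $\frac12$. Hence $b\le-|\alpha|v<0$ at these two values of $u$, and so also between them. The constraint is thus slack at the breakpoints, where $y=0$. This proves the claim.

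Let $Q$ be the polyhedron in $(u,y,t)$-space defined by the constraints in $I(x^0)$, with $x=x^0$ and $v$ fixed. Each breakpoint gives a vertex $(u^*,0,V(x^0,u^*,v))$ of $Q$. If it did not, all active constraints would remain tight along some line through this point.

- If $u$ is constant on the line, this contradicts uniqueness of the minimizer.
- Otherwise the program in (A) is invariant under translation along the line. Its minimizer is then affine in $u$ near $u^*$, which contradicts the breakpoint.

So $Q$ has at least $2J-2\ge2$ vertices. It is three-dimensional, being an epigraph, and one further inequality truncates it to a polytope that retains these vertices. Euler's formula gives $2J-2\le2(|I(x^0)|+1)-4$, that is, $|I(x^0)|\ge J$.

Steps 3 and 4 together prove the lemma. ∎

### E. Proof of Theorem 1

Part (ii) is Lemma 6. For part (i), take the facets of the regions as walls. Lemma 4 applies only to compact sets, so we pass to homogeneous coordinates $\xi\in\mathbb R^{m+1}$.

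Let $\hat W$ be the closed cone generated by $W\times\{1\}$. It has dimension $m$ and at most $\rho_W+1$ facets. Let $\lambda$ range over the $2(m+1)$ linear forms $\pm\xi^{[k]}$, and put $E_\lambda=\{\lambda=1\}\cong\mathbb R^m$.

If $\hat W$ meets $E_\lambda$, then so does its relative interior. The nonempty sections $\hat W\cap E_\lambda$ therefore form a non-crossing family of walls in $E_\lambda$. They span at most $h$ hyperplanes, and each has at most $\rho_W+1$ facets. A ridge of a region lies in two of its facets, so $\sum_W(2+\rho_W)\le2\sigma$.

By Lemmas 4 and 5, there is a convex function $\phi_\lambda$ on $E_\lambda$, of size at most

$$C_m\,h^{m-2}\min\{\sigma,\ s\log2h\}, \tag{9}$$

with a kink at every point $\xi$ of these sections that satisfies $\|\xi\|_\infty\le2$. If there is no such point, take $\phi_\lambda=0$. Extend each affine function in the maximum $\phi_\lambda$ to a linear form on $\mathbb R^{m+1}$, and put

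$$\Phi=\max_\lambda(\lambda+\varepsilon\phi_\lambda).$$

For small $\varepsilon>0$, a term that is maximal at $\xi\ne0$ satisfies $\lambda(\xi)\ge\|\xi\|_\infty/2$. If also $\xi\in\hat W$, then $\xi/\lambda(\xi)$ is one of the prescribed kinks of $\phi_\lambda$. Two distinct linear forms then attain the maximum $\Phi(\xi)$.

Distinct linear forms restrict to distinct affine functions on $\{\xi^{[m+1]}=1\}$. Hence $\phi(p)=\Phi(p,1)$ has a kink at every point of every wall. Its size is bounded by (9), with a larger constant. Lemma 2 completes the proof. ∎

*Corollary 7 (Decompositions and refinements):* Fix $m\ge3$.

(i) Every scalar continuous PWA function is, on its domain, a difference of two convex functions of size $O(\sigma^{m-1})$.

(ii) Every partition as in Section I is refined by the regions of a convex PWA function with $O(\sigma^{m-1})$ regions.

Both bounds have the optimal order in the worst case.

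*Proof:* The function $\phi$ above proves (ii). Since $f=(\phi+\varepsilon f)/\varepsilon-\phi/\varepsilon$, the proof of Lemma 2 gives (i).

Conversely, suppose that the scalar function (7) had a decomposition of size $R$, or that its partition had such a refinement with $R$ regions. The epigraph construction of [4] in the first case, and the construction (2) in the second, would give a generating PLP with two variables and at most $2R$ constraints. Lemma 6 then gives $2R\ge J(r+1)^{m-2}$. ∎

### F. Application to Control Systems

Consider a discrete-time system with $n$ states whose transition map is continuous and PWA, and let $m\ge3$ be the number of states and inputs together. As in [4], [6], the transition map can be replaced by the optimality conditions of a generating PLP. This model has one complementarity condition per constraint.

Theorem 1 supplies such a model with one auxiliary primal variable and $O(\sigma^{m-1})$ complementarity conditions, for fixed $m$ and $n$. For simplicial or box-shaped modes this is $O(q^{m-1})$, compared with $O(q^m)$ from the arrangement of the facet hyperplanes.

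## III. Examples

Both examples have $m=3$ and $n=1$.

### A. A Single Wedge

Let $\mu=\max\{0,v-|u|\}$ and $g=\max\{-\mu,\min\{x,\mu\}\}$. Checking the three cases $x\le-\mu$, $|x|\le\mu$ and $x\ge\mu$ shows that $g=\max\{0,x+\mu\}-\max\{x,\mu\}$. Adding $|u|$ to both terms gives $g=\gamma-\eta$, where

$$\gamma=\max\{|u|,\ |u|+x,\ v+x\},\qquad\eta=\max\{|u|,\ |u|+x,\ v\}.$$

So $g=z_1-z_2$ at the unique minimizer of

$$\begin{aligned}\min_z\quad&z_1+z_2\\ \text{s.t.}\quad&z_1\ge\pm u,\quad z_1\ge x\pm u,\quad z_1\ge v+x,\\ &z_2\ge\pm u,\quad z_2\ge x\pm u,\quad z_2\ge v.\end{aligned}$$

This PLP has ten constraints.

### B. Many Wedges

Now take $g$ from (7), which has $7r+2$ regions. Let $\gamma_j$ and $\eta_j$ be the functions above, with $u$ replaced by $u-3jv$ and $x$ by $x-j$. Then $g=\sum_j\gamma_j-\sum_j\eta_j$.

The signs of the functions $u-3jv$ form $2r$ patterns, and those of $x-j$ form $r+1$ patterns. The last term in $\gamma_j$ or $\eta_j$ can be strictly maximal only inside the $j$th wedge, where the signs of $u-3j'v$ are fixed for all $j'\ne j$. Each of the two sums therefore has size at most $2r(r+1)+r(r+1)$.

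Together with Lemma 6, the least number $N$ of constraints with two variables satisfies

$$r(r+1)\le N\le6r(r+1).$$

For $r=100$, a function with 702 regions needs at least 10,100 constraints.

Giving each $\gamma_j$ and $\eta_j$ its own variable yields instead a PLP with $2r$ variables and only $10r$ constraints. The restriction on the number of variables in Theorem 1(ii) therefore cannot be dropped.

## IV. Conclusion and Outlook

For fixed $m\ge3$ and $n$, every continuous PWA function whose regions have $\sigma$ facets and ridges in total is generated by a PLP with $n+1$ variables and $O(\sigma^{m-1})$ constraints. In the worst case the number of variables cannot be reduced, and with that number of variables neither can the order of the number of constraints. The same order governs decompositions into differences of convex functions and refinements by convex liftings.

Several questions remain. Our lower bound uses partitions that are not facet to facet, so triangulations may admit a smaller exponent. We have not determined the optimal dependence on $n$. Finally, the construction uses a hierarchy of small scales, and we prove no bound on the numerical conditioning of the resulting program.
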